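# Sharp convergence rates for travelling salesman-based variable density sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many acquisition devices can only sample along continuous curves. One way to build such a curve is to draw $N$ points from a density $\pi$ on $[0,1]^d$ and follow the shortest path through them. Chauffert, Ciuciu, Kahn and Weiss proved that the distribution of this path tends to the density proportional to $\pi^{(d-1)/d}$, and left the rate open. For densities bounded above and below, we show that the error in every Wasserstein distance $W_p$, $p<\infty$, has exactly the order of a deterministic bias plus $\sqrt{\log N/N}$ if $d=2$, or plus $N^{-1/d}$ if $d\ge3$. The bias is $O(N^{-1/d})$ for piecewise constant densities, which settles the rate for this class, and $O(N^{-2/(3d)})$ for Lipschitz densities. After a small correction of the drawing density, the sharp rate holds for every target bounded above and below.

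## I. Introduction

Compressed sensing recommends independent samples from a suitable density $\tilde\pi$, whereas an MRI scanner has to follow a continuous trajectory. Chauffert, Ciuciu, Kahn and Weiss [1], [2] reconcile the two by linking independent draws with a travelling salesman problem (TSP) solver. Their main theorem says that if the draws have density $\pi\propto\tilde\pi^{d/(d-1)}$, then the distribution of the path converges weakly to $\tilde\pi$, almost surely. It gives no error estimate, and the conclusion of [1] raises the question of the rate.

Much is known about the *total length* of the path. Its first-order behaviour is classical [3], [4], and rates for its mean appear in [5]–[7]. Concentration is treated in [8], [9], and Su [10] recently obtained a central limit theorem in the plane. Approximation rates are also available for curves optimized to fit a given measure [11]. To our knowledge, the order of the error for the distribution of the TSP path had not been determined, even for uniform $\pi$.

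We prove matching upper and lower bounds. The orders are those of the empirical measure of $N$ independent uniform points, including the planar logarithm of Ajtai, Komlós and Tusnády [12]. The usual comparison of the path with local paths on a grid does not give them. It loses a factor $\log N$ when summed over scales, and in the plane its error is as large as the fluctuations that a lower bound must detect.

Several tools are borrowed. Patching paths along a boundary is classical [4]. The conditional expectation in Lemma 2 follows Aizenman and Wehr [13], whose method is applied to the TSP in [10]. For $d\ge3$ we adapt the coarse-graining of Fisher, Fröhlich and Spencer [14], as used by Ding and Zhuang [15]. Bounding transport through perimeters goes back to Laczkovich (see [16]), and bounding it through negative Sobolev norms is standard [17], [18]. The change of measure in the planar lower bound is in the spirit of [19].

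Section II fixes the notation, and Section III states and proves the main theorem. Section IV treats the choice of the drawing density and the use of approximate solvers.

## II. Notation and definitions

Let $\Omega=[0,1]^d$ with $d\ge2$, and let $\theta=(d-1)/d$. The set $X_N$ consists of the first $N$ terms of an i.i.d. sequence with density $\pi$. We assume $0<a\le\pi\le b$ and put $\tilde\pi=\pi^\theta/\int\pi^\theta$.

For a finite set $F$, let $T(F)$ be the length of a shortest Hamiltonian path through $F$, and let $T(F,A)=T(F\cap A)$. Ties are broken by a fixed measurable rule. Any walk visiting $F$ has length at least $T(F)$, so $T$ is nondecreasing in $F$. The *length measure* of a path gives each Borel set the length travelled in it. Its normalization is the *distribution* of the path, written $\tilde\Pi_N$ for the shortest path through $X_N$.

We write $W_p$ for the Wasserstein distance of order $p$, and
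$$r_N=\sqrt{\log N/N}\quad(d=2),\qquad r_N=N^{-1/d}\quad(d\ge3).$$

**Definition II.1.** Replace the number of points by a Poisson variable of mean $N$. Let $\bar\Pi_N$ be the expected length measure of the shortest path, normalized to mass one. The *bias* is the deterministic number $\delta_N=W_p(\bar\Pi_N,\tilde\pi)$.

*With high probability* (w.h.p.) means with probability $1-O(N^{-\kappa})$, where $\kappa$ is fixed but arbitrary. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,a,b,p,\kappa$ unless stated otherwise.

**Rescaling.** Let $L$ be the largest power of two with $L^d\le N$, and let $\Lambda=[0,L]^d$. Let $X$ be a Poisson process on $\Lambda$ with intensity $\rho(x)=NL^{-d}\pi(x/L)\in[a,2^db]$. Denote by $\mu$ the length measure of its shortest path and by $|\mu|$ the total mass, and put
$$\bar\mu=\mathbb E\mu,\qquad \sigma=\mu-\bar\mu,\qquad U(A)=T(X,A)-\mathbb ET(X,A).$$
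Given $\#X=N$, the set $X/L$ has the law of $X_N$. Since $\mathbb P(\#X=N)\gtrsim N^{-1/2}$, statements that hold w.h.p. pass from $X$ to $X_N$.

**Polycubes.** A *cell* is a closed unit cube of the integer grid, and a *face* is one of its $(d-1)$-dimensional sides. Dyadic cubes always have side at least $1$. A *polycube* $A$ is a union of cells of $\Lambda$. Its volume is $|A|$, and $P(A)$ is the number of faces in $\partial A$, including those on $\partial\Lambda$. We call $A$ *simple* if $\partial A$ is nonempty and connected. In that case $\operatorname{diam}A\lesssim P(A)$.

Given a finite set $Y$ and a face $f$, let $n_f$ count the points of $Y$ within distance $3\sqrt d$ of the centre of $f$ if $d\ge3$. Let $n_f=0$ if $d=2$. Put
$$P_Y(A)=\sum_{f\subset\partial A}(1+n_f).$$
Thus $\mathbb EP_X(A)\lesssim P(A)\le P_X(A)$, and $P_X=P$ in the plane.

**A negative norm.** Let $\tau$ be a signed measure on $\Lambda$ that charges no face. Let $\tau^\flat$ be the function equal to $\tau(z)$ on each cell $z$, and to $0$ outside $\Lambda$. With $1/p+1/p'=1$, let $[\tau]$ be the least number such that
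$$\Big|\int\tau^\flat\varphi\Big|\le[\tau]\,L^{d/p}\big(\|\nabla\varphi\|_{p'}+L^{-1}\|\varphi\|_{p'}\big)\tag{1}$$
for all smooth $\varphi$ on $\Lambda$.

## III. Main theorem

A *Lipschitz graph* is a set $\{x:x_i=g((x_j)_{j\ne i})\}$ with $g$ Lipschitz on $\mathbb R^{d-1}$. We call $\pi$ *piecewise constant* if it is constant on each component of $\Omega$ minus finitely many such graphs. This covers finite partitions with polyhedral or spherical interfaces.

**Theorem III.1.** *Let $d\ge2$, $1\le p<\infty$, $0<a\le b$ and $\kappa>0$. There are $c,C,N_0>0$, depending only on these numbers, such that for every density $a\le\pi\le b$ and every $N\ge N_0$, with probability at least $1-N^{-\kappa}$,*
$$c\,(r_N+\delta_N)\le W_p(\tilde\Pi_N,\tilde\pi)\le C\,(r_N+\delta_N).\tag{2}$$
*Moreover, with constants that also depend on $\pi$:*

*(a) If $\pi$ is piecewise constant, then $\delta_N=O(N^{-1/d})$. Hence, almost surely, $W_p(\tilde\Pi_N,\tilde\pi)\asymp r_N$ for all large $N$.*

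*(b) If $\pi$ is Lipschitz, then $\delta_N=O(N^{-2/(3d)})$. Hence, almost surely, $W_p(\tilde\Pi_N,\tilde\pi)=O(N^{-2/(3d)})$.*

We do not claim that the exponent in (b) is optimal.

*Intuition.* After rescaling, the length of the path in a region $A$ is determined by the points of $A$, up to an error of the size of its perimeter. It therefore fluctuates by about $|A|^{1/2}$. An excess of the size of the perimeter can be removed by moving mass a bounded distance. For $d\ge3$, $|A|^{1/2}$ is much smaller than the perimeter, so bounded displacements suffice. For $d=2$ the two are comparable at each of $\log L$ scales, and the displacements add in squares.

The estimate (2) rests on the following statement.

**Proposition III.2.** *Uniformly over densities $a\le\pi\le b$:*

*(i) $W_p(\tilde\Pi_N,\bar\Pi_N)\lesssim r_N$ w.h.p.*

*(ii) For every bounded nonrandom density $\nu$, $W_1(\tilde\Pi_N,\nu)\gtrsim r_N$ w.h.p., with constants that also depend on $\|\nu\|_\infty$.*

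We use three known facts about Poisson processes.

**Theorem III.3** (Beardwood, Halton and Hammersley [3]; see [4]). *There is $\beta=\beta(d)>0$ such that a Poisson process $Y$ of constant intensity $t$ on $[0,M]^d$ satisfies $\mathbb ET(Y)/M^d\to\beta t^\theta$ as $M\to\infty$.*

**Theorem III.4** (Reitzner [20]). *Let $Y$ be a Poisson process with finite diffuse intensity, and let $\mathcal B$ be a measurable set of configurations. Put*
$$d_T(Y,\mathcal B)=\sup_\alpha\inf_{Y'\in\mathcal B}\sum_{x\in Y\setminus Y'}\alpha_x,$$
*where $\alpha\ge0$ and $\sum_{x\in Y}\alpha_x^2\le1$. Then $\mathbb P(Y\in\mathcal B)\,\mathbb P(d_T(Y,\mathcal B)\ge s)\le e^{-s^2/4}$.*

The third is the perturbation formula [21, Ch. 19]. If $Y_s$ is a Poisson process on a cube with bounded positive intensity $h+sg$, and $D_xT(Y)=T(Y\cup\{x\})-T(Y)\ge0$, then
$$\frac{d}{ds}\mathbb ET(Y_s)=\int g(x)\,\mathbb ED_xT(Y_s)\,dx.\tag{3}$$

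### Useful lemmas

Since $W_p$ increases with $p$, we assume $p\ge4$ when proving upper bounds. The lemmas hold for any power of two $L\ge2$ and any intensity between two positive constants.

**Lemma 1 (cutting).** *Let $Y\subset\Lambda$ be finite with no point on a face, and let $\mu_Y$ be the length measure of a shortest path through $Y$. Let $A$ be simple, and let $V_A$ be the set of centres of the faces of $\partial A$. With constants depending only on $d$,*
$$|\mu_Y(A)-T(Y,A)|\lesssim P_Y(A),\tag{4}$$
$$|T(Y)-T(Y,A)-T((Y\setminus A)\cup V_A)|\lesssim P_Y(A)\quad\text{if }Y\cap A\ne\emptyset.\tag{5}$$

*Proof.* We first show that, for $d\ge3$, at most $2n_f+3^d$ edges meet a face $f$. Orient the path. Let $[x_1,y_1]$ and $[x_2,y_2]$ be edges that meet $f$ at $p_1$ and $p_2$ and have no endpoint counted in $n_f$. Then $x_i$ and $y_i$ are at distance at least $2\sqrt d$ from $p_i$.

Suppose the unit directions of the two edges differ by at most $1$. The points lying $2\sqrt d$ before $p_1$ and $p_2$ on these edges are then within $3\sqrt d$ of each other, so
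$$|x_1-x_2|\le|x_1-p_1|+|x_2-p_2|-\sqrt d .$$
The same holds for $y_1,y_2$. The 2-opt move, which replaces the two edges by $[x_1,x_2]$ and $[y_1,y_2]$, would then shorten the path. Hence such edges have $1$-separated directions, and there are at most $3^d$ of them.

Now suppose that the path meets $\partial A$. From each edge meeting $\partial A$, delete the part between its first and last points on $\partial A$. Each remaining piece lies on one side of $\partial A$ and has an end on $\partial A$.

There is a connected graph $H$ of length $O(P_Y(A))$ containing these ends and $V_A$. For $d=2$, take $\partial A$ itself. For $d\ge3$, join the centres of intersecting faces of $\partial A$, and join each end to the centre of its face.

The union of $H$ and the inner pieces is connected. Outside $H$, only the two ends of the original path can have odd degree. Doubling suitable edges of $H$ therefore leaves at most two odd vertices, so there is an Euler walk. The same applies to the outer pieces, and we get
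$$T(Y,A)\le\mu_Y(A)+CP_Y(A),\qquad T((Y\setminus A)\cup V_A)\le\mu_Y(A^c)+CP_Y(A).\tag{6}$$
These bounds are immediate if the path lies in the interior of $A$. If it misses $A$, both terms in (4) vanish and there is nothing to prove.

Finally, inserting the inner path as a detour from a point of $V_A$ gives
$$\mu_Y(A)+\mu_Y(A^c)=T(Y)\le T(Y,A)+T((Y\setminus A)\cup V_A)+2\operatorname{diam}A.$$
Together with (6), this proves (4) and (5). ∎

Taking expectations, we obtain for simple $A$ and for every cell $z\subset\Lambda$
$$\bar\mu(A)=\mathbb ET(X,A)+O(P(A)),\qquad\sigma(A)=U(A)+O(P_X(A)),\qquad\bar\mu(z)\asymp1.\tag{7}$$
For the lower bound on $\bar\mu(z)$, note that $\mu(z)\ge1/4$ whenever $X$ has one point within $1/4$ of the centre of $z$ and another outside $z$.

**Lemma 2 (increments).** *Let $z\subset\Lambda$ be a cell with centre $v$. Put $Z=T(X\cup\{v\})$ and $G_z(A)=\mathbb E[Z\mid X\cap A]-\mathbb EZ$. If $A$ is simple and contains $z$, then*
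$$G_z(A)=U(A)+O(P_X(A)).\tag{8}$$
*For all polycubes $A,B$ and all $q\ge2$,*
$$\|G_z(A)-G_z(B)\|_q\lesssim\sqrt{q\,|A\triangle B|}+\begin{cases}q,&d\ge3,\\ q^2,&d=2.\end{cases}\tag{9}$$

*Proof.* Apply (5) to $X\cup\{v\}$. Adding $v$ changes $T(X,A)$ by at most $\operatorname{diam}A$. So $Z$ equals $T(X,A)$ plus a function of $X\setminus A$, up to $O(P_X(A))$. Since $\mathbb E[P_X(A)\mid X\cap A]\lesssim P_X(A)$, independence gives (8).

For (9), passing through $A\cap B$ reduces us to $B\subset A$. Put $S=A\setminus B$. Then $G_z(A)-G_z(B)$ is the conditional expectation of $Z-\mathbb E[Z\mid X\setminus S]$ given $X\cap A$. We bound the latter variable by Talagrand's method [8].

Let $n(Q)=\#(X\cap Q)$. For $x\in X$, put
$$\alpha_x=1+\sum_{Q\ni x}\frac{\operatorname{side}(Q)}{n(Q)},\qquad\Gamma=\sum_{x\in X\cap S}\alpha_x^2,$$
where $Q$ runs over the dyadic cubes of $\Lambda$. We claim that every configuration $X'$ satisfies
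$$Z(X)\le Z(X')+C\sum_{x\in X\setminus X'}\alpha_x.\tag{10}$$

Let $F=(X\cap X')\cup\{v\}$. Call a dyadic cube *lost* if it meets $X$ but not $F$. Represent a lost cube by its centre, and a cube meeting $F$ by one of its points of $F$. Join each $x\in X\setminus X'$ to the representative of its cell. Join the representative of each lost cube to that of its parent. Since $\Lambda$ is not lost, this attaches all of $X\setminus X'$ to $F$. The length used is at most a constant times
$$\#(X\setminus X')+\sum_{Q\text{ lost}}\operatorname{side}(Q)\le\sum_{x\in X\setminus X'}\alpha_x.$$
Traversing these segments twice and using $T(F)\le Z(X')$ proves (10).

Next we bound $\Gamma$. Call $Q$ *sparse* if $n(Q)<\frac12\int_Q\rho$. This has probability at most $e^{-2c|Q|}$. The other cubes contribute $O(1)$ to $\alpha_x$. The square of the contribution of the sparse cubes is at most $4\sum\operatorname{side}(Q)^2/n(Q)$, summed over sparse $Q\ni x$. Hence
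$$\Gamma\lesssim\#(X\cap S)+\sum_k4^kB_k,$$
where $B_k$ counts the sparse cubes of side $2^k$ that contain a cell of $S$.

The variable $B_k$ is a sum of at most $|S|$ independent indicators. Thus $\mathbb E\exp(c2^{kd}B_k)\le\exp(|S|e^{-c2^{kd}})$, which gives
$$\|2^{kd}B_k\|_q\lesssim|S|e^{-c2^{kd}}+q.$$
For $d\ge3$, summation yields $\|\Gamma\|_q\lesssim|S|+q$. For $d=2$, use this bound when $2^k\le q$, and use $\|B_k\|_q\le|S|e^{-2c4^k/q}\le|S|e^{-2c2^k}$ otherwise. This yields $\|\Gamma\|_q\lesssim|S|+q\log q$.

Now condition on $X\setminus S$, let $m$ be a conditional median of $Z$, and apply Theorem III.4 to $X\cap S$. By (10),
$$(Z-m)_+\le C\sqrt\Gamma\;d_T(X\cap S,\{Z\le m\}).$$
Hölder's inequality gives $\|(Z-m)_+\|_q\lesssim\sqrt{q\|\Gamma\|_q}$.

For the other tail, put $\gamma=4\mathbb E[\Gamma\mid X\setminus S]$. The event $\{Z\ge m,\ \Gamma\le\gamma\}$ has conditional probability at least $1/4$. On it, (10) shows that the convex distance to $\{Z\le m-u\}$ is at least $cu/\sqrt\gamma$. Therefore $\mathbb P(Z\le m-u\mid X\setminus S)\le4e^{-cu^2/\gamma}$, and $(m-Z)_+$ obeys the same moment bound. Finally, $\|Z-\mathbb E[Z\mid X\setminus S]\|_q\le2\|Z-m\|_q$. ∎

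**Lemma 3 (from sets to functions).** *Let $w_f\ge0$ be weights on the faces in $\Lambda$, with*
$$\sum_fw_f^p\lesssim L^d,\qquad\sum_{f\subset\partial\Lambda}w_f^p\lesssim L^{d-1}.\tag{11}$$
*If $|\tau(A)|\le\sum_{f\subset\partial A}w_f$ for every simple $A$, then $[\tau]\lesssim1$.*

*Proof.* Two cells are neighbours if they share a face. A finite connected set of cells with connected complement has connected boundary [22].

Let $A$ be any polycube. A *hole* of a component of $A$ is a finite component of its complement. Write each component of $A$ as the same set with its holes filled, minus those holes. This gives
$$1_A=\sum_j\pm1_{A_j}\quad\text{a.e.},\tag{12}$$
where the $A_j$ are connected simple polycubes whose boundaries partition the faces of $\partial A$. So the hypothesis extends to all polycubes.

Put $g(z)=\int_z\varphi$ for cells of $\Lambda$, and $g=0$ for other cells. Integrating over the level sets of $g_+$ and $g_-$, we get
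$$\Big|\int\tau^\flat\varphi\Big|\le\sum_fw_f\,|\text{jump of }g\text{ across }f|.$$
The jump between two cells of $\Lambda$ is at most the integral of $|\nabla\varphi|$ over them. The jump across $f\subset\partial\Lambda$ is at most $C\int(|\nabla\varphi|+|\varphi|/L)$, taken over the row of $L$ cells perpendicular to $f$. Hölder's inequality and (11) now give (1) with a bounded constant. ∎

**Lemma 4 (from functions to transport).** *If $\tau$ has total mass zero, there is a vector field $J$ on $\Lambda$ with*
$$\int\tau^\flat\varphi=\int J\cdot\nabla\varphi\ \text{ for all smooth }\varphi,\qquad\|J\|_p\lesssim L^{d/p}[\tau].\tag{13}$$
*If $\nu_0,\nu_1$ are nonzero positive measures charging no face, and $\nu_0(z)\asymp1$ for every cell of $\Lambda$, then*
$$\Big|\frac{|\nu_1|}{|\nu_0|}-1\Big|\lesssim\frac{[\nu_1-\nu_0]}L,\qquad W_p\Big(\frac{\nu_1}{|\nu_1|},\frac{\nu_0}{|\nu_0|}\Big)\lesssim1+[\nu_1-\nu_0].$$

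*Proof.* When $\tau$ has mass zero, Poincaré's inequality removes the last term of (1), and the Hahn–Banach theorem gives (13).

Put $B=[\nu_1-\nu_0]$ and $t=|\nu_1|/|\nu_0|$. Taking $\varphi=1$ gives $|t-1|\lesssim B/L$. If $t<1/2$, then $B\gtrsim L$ and the transport bound is trivial.

Otherwise, $[\nu_0]\lesssim L$ shows that $[\nu_1-t\nu_0]\lesssim B$. Let $J$ be the field given by (13) for $\nu_1-t\nu_0$. The densities $h_s=(1-s)t\nu_0^\flat+s\nu_1^\flat\gtrsim1-s$ solve the continuity equation with flux $J$. By the Benamou–Brenier inequality, the distance between their normalized endpoints is at most
$$\int_0^1\Big(\frac1{|\nu_1|}\int|J|^ph_s^{1-p}\Big)^{1/p}ds\lesssim B\int_0^1(1-s)^{-1/p'}ds\lesssim B.$$
Passing from $\nu_i$ to $\nu_i^\flat$ moves mass by at most $\sqrt d$. ∎

### Proof of Proposition III.2

By Lemma 4 and (7), part (i) follows once we show that, w.h.p., $[\sigma]\lesssim1$ for $d\ge3$ and $[\sigma]\lesssim\sqrt{\log L}$ for $d=2$.

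**Step 1: upper bound for $d\ge3$.** Let $\mathcal A_z$ be the family of simple polycubes that contain the cell $z$ and have one of its faces in their boundary. We claim that, for $n,t\ge1$,
$$\mathbb P\big(\exists A\in\mathcal A_z:\ P(A)\le n,\ |G_z(A)|>Ctn\big)\le C\log(2n)\,e^{-t\sqrt n}.\tag{14}$$

Take $A\in\mathcal A_z$ with $P(A)\le n$. Let $A_k$ be the union of the dyadic cubes of side $\ell=2^k$ that are more than half filled by $A$, so $A_0=A$. In a box $Q$ with sides between $\ell$ and $2\ell$, the relative isoperimetric inequality bounds $\min(|Q\cap A|,|Q\setminus A|)$ by $C\ell$ times the area of $\partial A$ inside $Q$. This has two consequences.

* We have $|A\triangle A_k|\lesssim\ell n$.
* If two neighbouring $\ell$-cubes are separated by $\partial A_k$, their union contains at least $c\ell^{d-1}$ faces of $\partial A$. So $\partial A_k$ consists of at most $m=\lfloor Cn/\ell^{d-1}\rfloor$ sides of $\ell$-cubes, each within distance $C\ell$ of $\partial A$.

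Let $k_*$ be the last $k$ with $m\ge1$. Then $2^{k_*}\lesssim n^{1/(d-1)}\le\sqrt n$, and $A_k=\emptyset$ for $k>k_*$.

We count the possible $A_k$ for $k\le k_*$. Since $\partial A$ is connected, a walk of length $O(n+m\ell)=O(n)$ from the centre of $z$ visits the centres of all these sides. List the centres in the order visited, repeating some to obtain $m$ points of $\frac12\mathbb Z^d$. The list determines $A_k$. Counting the possible sequences of displacements gives at most $2^{dm}\binom{Cn+dm}{dm}\le(Cn/m)^{dm}$ lists. Hence the pair $(A_k,A_{k+1})$ takes at most $e^{H_k}$ values, where
$$H_k=Cn(k+1)2^{-k(d-1)}.$$

Apply (9) and Markov's inequality with $q_k=H_k+t\sqrt n+1$. Outside an event of probability $(k_*+1)e^{-t\sqrt n}$, every admissible $A$ satisfies
$$|G_z(A)|\le\sum_{k\le k_*}|G_z(A_k)-G_z(A_{k+1})|\lesssim\sum_{k\le k_*}\big(\sqrt{q_k2^kn}+q_k\big)\lesssim tn.$$
The last inequality uses $2^{k_*}\lesssim\sqrt n$ and the convergence of $\sum_k\sqrt{k+1}\,2^{-k(d-2)/2}$. This proves (14).

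Now let
$$\zeta_z=\max\{|U(A)|/P_X(A):A\in\mathcal A_z,\ P(A)\le\sqrt L\}.$$
Use (8), and sum (14) over the powers of two $n$. This gives $\mathbb P(\zeta_z>Ct)\lesssim e^{-t}$. It also shows that, w.h.p., $|U(A)|\lesssim P_X(A)$ for all simple $A$ with $P(A)>\sqrt L$. On this event, (7) gives $|\sigma(A)|\le\sum_{f\subset\partial A}w_f$ for all simple $A$, where
$$w_f=C(1+n_f)\Big(1+\sum_{z:\ f\subset z\subset\Lambda}\zeta_z\Big).$$

It remains to check (11). The $w_f$ have bounded moments of every order, and $w_f$ depends only on the points within distance $C\sqrt L$ of $f$. Consider either sum in (11), and let $M$ be its number of terms. Sorting the faces by position modulo $\lceil C'\sqrt L\rceil$ splits it into $O(\sqrt M)$ sums, each of $O(\sqrt M)$ independent terms. By the Marcinkiewicz–Zygmund inequality, its deviation from its mean has $q$-norm $O_q(M^{3/4})$ for every $q$. So (11) holds w.h.p., and Lemma 3 gives $[\sigma]\lesssim1$.

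**Step 2: upper bound for $d=2$.** From now on, $R$ denotes a power of two with $1\le R\le L$. Let $\mathcal S_R$ be the set of squares of side $R$ with integer vertices that contain a cell of $\Lambda$. Put
$$s_R=\Big(L^{-2}\sum_{S\in\mathcal S_R}|\sigma(S)/R|^p\Big)^{1/p}.$$
By (7), $|\sigma(S)|/R\lesssim\xi_S:=1+|U(S\cap\Lambda)|/R$. By (8) and (9),
$$\mathbb P\big(\xi_S>C(\sqrt u+u^2/R)\big)\le e^{-u}\qquad(u\ge1).$$

Sort $\mathcal S_R$ by position modulo $R$. Each of the $R^2$ classes gives at most $m=4(L/R)^2$ independent variables $\xi_S$. Let $\lambda=C\log L$ and $u_j=\log(em/j)+\lambda/j$. The $j$-th largest variable of a class exceeds $C(\sqrt{u_j}+u_j^2/R)$ with probability at most $\binom mje^{-ju_j}\le e^{-\lambda}$.

W.h.p. this happens for no $j$, no class and no $R$. Since $p>2$, summing over $j$ then gives $s_R^p\lesssim1+(\lambda^{p/2}+\lambda^{2p}R^{-p})/m$. As $mR^p\ge L^2$, we get $s_R\lesssim1+\sqrt\lambda\,(R/L)^{2/p}$. Therefore, w.h.p.,
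$$s_1\lesssim1,\qquad\sum_Rs_R^2\lesssim\log L.\tag{15}$$

Extend a test function $\varphi$ to $\mathbb R^2$, increasing $\|\nabla\varphi\|_{p'}+\|\varphi\|_{p'}/L$ by at most a constant factor. Put
$$\omega(R)=\sup_{|h|\le R}\|\varphi(\cdot+h)+\varphi(\cdot-h)-2\varphi\|_{p'}.$$
For $1<p'\le2$, the embedding $W^{1,p'}\subset B^1_{p',2}$ [23, Ch. V], rescaled by $L$, states that
$$\Big(\sum_R\omega(R)^2/R^2\Big)^{1/2}\lesssim\|\nabla\varphi\|_{p'}+\|\varphi\|_{p'}/L.$$

Let $M_R$ be the operator that averages over the centred square of side $R$. Let $\Delta_R\varphi$ be $\varphi$ minus the mean of its four translates by $(\pm R/2,\pm R/2)$. Then $M_R-M_{2R}=M_R\Delta_R$ and $\|\Delta_R\varphi\|_{p'}\le\omega(R)$. Telescoping gives
$$\int\sigma^\flat\varphi=\int\sigma^\flat(\varphi-M_1\varphi)+\sum_{R<L}\int(M_R\sigma^\flat)\,\Delta_R\varphi+\int(M_L\sigma^\flat)\,\varphi.$$
The first term is $O(L^{2/p}s_1\|\nabla\varphi\|_{p'})$. The function $M_R\sigma^\flat$ interpolates the numbers $\sigma(S)/R^2$ bilinearly, so $\|M_R\sigma^\flat\|_p\le L^{2/p}s_R/R$. Hölder's inequality, Cauchy–Schwarz in $R$, and (15) yield $[\sigma]\lesssim\sqrt{\log L}$. This proves (i).

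**Step 3: lower bound for $d\ge3$.** W.h.p. the path has length $O(L^d)$. For $\varepsilon\le1$, its $\varepsilon$-neighbourhood then has volume $O(\varepsilon^{d-1}L^d)$. If $\varepsilon$ is a small constant, half of the mass of the rescaled $\nu$ lies outside this neighbourhood. The distance $W_1$ is thus at least $\varepsilon/2$ in $\Lambda$, which proves (ii).

**Step 4: lower bound for $d=2$.** Take $p=4$. Let $X'$ be an independent copy of $X$, with corresponding $\mu'$ and $U'$. Put
$$t=|\mu|/|\mu'|,\qquad\tau=\mu-t\mu',\qquad W=W_1\big(\mu^\flat/|\mu|,\ \mu'^\flat/|\mu'|\big).$$
It suffices to prove that $W\gtrsim\sqrt{\log L}$ w.h.p. Indeed, for any nonrandom probability measure $\nu$ on $\Lambda$,
$$\mathbb P\big(W_1(\mu/|\mu|,\nu)<u\big)^2\le\mathbb P\big(W<2u+2\sqrt2\big).$$
We bound $I=\int|\widehat{\tau^\flat}(\xi)|^2|\xi|^{-2}d\xi$ from both sides.

*Upper bound on $I$.* By Step 2 and Lemma 4, w.h.p. $|\mu|\asymp L^2$, $|t-1|\lesssim\sqrt{\log L}/L$ and $[\tau]\lesssim\sqrt{\log L}$. By (13), $\tau^\flat$ is the divergence of a compactly supported field with $4$-norm $O(\sqrt{L\log L})$. Moving mass along the segments of an optimal coupling shows that it is also the divergence of a vector measure of mass $O(L^2W)$.

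Mollify $\tau^\flat$ and both fields. The Calderón–Zygmund operator $\nabla\Delta^{-1}\operatorname{div}$ sends the two fields to the same field $F$. This operator is of weak type $(1,1)$ and of strong type $(4,4)$ [23, Ch. II]. Use the interpolation inequality $\|F\|_2\lesssim\|F\|_{1,\infty}^{1/3}\|F\|_4^{2/3}$ and remove the mollifier. We obtain
$$\sqrt I\lesssim L\,(W\log L)^{1/3}.\tag{16}$$

*Response to a change of intensity.* Let $S\in\mathcal S_R$ lie in $\Lambda$, and let $Y_s$ be a Poisson process of intensity $s\rho$ on $S$. We claim that
$$\frac d{ds}\mathbb ET(Y_s)\ge c_0R^2\qquad(1\le s\le2).\tag{17}$$
Fix a cell $z\subset S$. By (5) and monotonicity,
$$T(Y_s)-T(Y_s\setminus z)\ge(T(Y_s,z)-C)_+.$$
The right side has mean at least $c$, because with probability bounded below $Y_s$ meets every square of a fixed fine subdivision of $z$.

Compute the mean of the left side by (3), raising the intensity in $z$ linearly from $0$ to $s\rho$. Each intermediate law has density at most $\exp(s\int_z\rho)\lesssim1$ with respect to the law of $Y_s$. Since $D_xT\ge0$, it follows that $\int_z\rho(x)\,\mathbb ED_xT(Y_s)\,dx\gtrsim1$. Summing over $z$ and using (3) again proves (17).

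*Fluctuations at one scale.* Let $x\in\Lambda$ be at distance at least $2R$ from $\partial\Lambda$. Then $R^2M_R^2(\mu^\flat-\mu'^\flat)(x)$ is a convex combination, with nonrandom weights, of numbers $(\mu-\mu')(S)$. The squares $S\in\mathcal S_R$ involved lie in the square $S_x$ of side $4R$ centred at $x$. Let $V_R(x)$ be the same combination of the numbers $U(S)-U'(S)$. By (7), (8) and (9),
$$|R^2M_R^2(\mu^\flat-\mu'^\flat)(x)-V_R(x)|\le C_1R,\qquad\|V_R(x)\|_4\lesssim R.$$

Let $\mathcal E_x$ be the event $\{V_R(x)\ge(C_1+1)R\}$. Put $K=2(C_1+1)/c_0$ and assume $R\ge K$. Multiply the intensity of $X$ on $S_x$ by $1+K/R$. The likelihood ratio $\mathcal L$ of this change satisfies
$$\mathbb E\mathcal L^2=\exp\Big(K^2R^{-2}\int_{S_x}\rho\Big)\lesssim1.$$
By (17), $\mathbb E[\mathcal LV_R(x)]\ge2(C_1+1)R$. Hence
$$(C_1+1)R\le\mathbb E[\mathcal LV_R(x)1_{\mathcal E_x}]\le\|\mathcal L\|_2\,\|V_R(x)\|_4\,\mathbb P(\mathcal E_x)^{1/4},$$
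and $\mathbb P(\mathcal E_x)\gtrsim1$.

*Lower bound on $I$.* Let $K\le R\le\sqrt L$. For each dyadic square of side $R$ at distance at least $2R$ from $\partial\Lambda$, consider the proportion of its points $x$ at which $\mathcal E_x$ holds. There are at least $cL$ such variables. They take values in $[0,1]$, have means bounded below, and split into $25$ families of independent variables. By Hoeffding's inequality, w.h.p. $\mathcal E_x$ holds on a set of area at least $cL^2$, for all these $R$ at once. Thus
$$R\,\|M_R^2(\mu^\flat-\mu'^\flat)\|_2\gtrsim L.$$
The same holds with $\tau^\flat$ in place of $\mu^\flat-\mu'^\flat$. Indeed, (7) and (15) give $\|\mu'^\flat\|_2\lesssim L$, so $R|t-1|\,\|\mu'^\flat\|_2=o(L)$.

The Fourier multiplier of $M_R^2$ is $O(\min(1,(R|\xi|)^{-2}))$, and $\sum_RR^2\min(1,(R|\xi|)^{-4})\lesssim|\xi|^{-2}$. By Plancherel's theorem,
$$I\gtrsim\sum_RR^2\|M_R^2\tau^\flat\|_2^2\gtrsim L^2\log L.$$
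Comparison with (16) gives $W\gtrsim\sqrt{\log L}$. ∎

### Proof of Theorem III.1

Proposition III.2 and the triangle inequality show that, w.h.p.,
$$\max(cr_N,\ \delta_N-Cr_N)\le W_p(\tilde\Pi_N,\tilde\pi)\le\delta_N+Cr_N.$$
This implies (2). The almost sure statements will follow by the Borel–Cantelli lemma once the bias is bounded.

Let $\tau=\bar\mu-\beta\rho^\theta dx$. By Lemma 4, $\delta_N\lesssim(1+[\tau])/L$. So we need $[\tau]\lesssim1$ in case (a) and $[\tau]\lesssim L^{1/3}$ in case (b).

**Constant intensity.** If $A$ is simple and the intensity equals a constant $t$ on $A$, then
$$|\mathbb ET(X,A)-\beta t^\theta|A||\lesssim P(A).\tag{18}$$
To see this, let $\bar\mu_M$ be the mean length measure for intensity $t$ on $[0,M]^d$, where $M$ is a large power of two. By (7), $\bar\mu_M(A+y)=\mathbb ET(X,A)+O(P(A))$ for every integer translate of $A$ in this cube. Cells have bounded mass, so the average of $\bar\mu_M(A+y)$ over these translates is $|A|\,|\bar\mu_M|/M^d+o(1)$ as $M\to\infty$. Theorem III.3 gives (18).

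**Proof of (a).** Let $A$ be a polycube, and rescale the Lipschitz graphs by $L$. A row of cells parallel to the $i$-th axis has $O(1)$ cells meeting a given graph $\{x_i=g\}$. If the row contains a cell of $A$, it crosses two faces of $\partial A$. So only $O(P(A))$ cells of $A$ meet a graph. Removing them leaves a polycube $A'$ with
$$P(A')\lesssim P(A),\qquad\tau(A)=\tau(A')+O(P(A)).$$

Decompose $A'$ as in (12). The cells meeting one graph form an infinite connected set that contains no cell of $A'$, so none of them lies in a hole. Each $A_j$ is therefore connected and disjoint from the graphs, and $\rho$ is constant on it. By (7) and (18), $|\tau(A_j)|\lesssim P(A_j)$. Summing gives $|\tau(A)|\lesssim P(A)$, and Lemma 3 with constant weights gives $[\tau]\lesssim1$.

**Proof of (b).** Let $Y_h$ be a Poisson process of intensity $h$ on $Q=[0,R]^d$, and put
$$\Psi(h)=R^{-d}\Big(\mathbb ET(Y_h)-\beta\int_Qh^\theta\Big).$$
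Let $e(R,\varepsilon)$ be the supremum of $|\Psi(h)|$ over all $h$ with
$$R\operatorname{Lip}(h)\le\varepsilon,\qquad a-8\sqrt d\,\varepsilon\le h\le2^db+8\sqrt d\,\varepsilon.$$
Fix a small constant $\varepsilon_0$. Then $e(R,\varepsilon)\lesssim1$ for $\varepsilon\le2\varepsilon_0$. We show that, for $\varepsilon\le\varepsilon_0$ and $R\ge2$,
$$e(R,\varepsilon)\le C(R^{-1}+\varepsilon^2)+\tfrac13\,e(R/2,\,3\varepsilon/2).\tag{19}$$

Write $h=t+g$, where $t$ is the mean of $h$, so that $|g|\le\sqrt d\,\varepsilon$. Put $h_\lambda=t+\lambda g$ and $\psi(\lambda)=\Psi(h_\lambda)$. We first prove that $\psi$ is almost concave. If $\lambda_1,\lambda_2\in[-3,3]$, $0\le w\le1$ and $\lambda=w\lambda_1+(1-w)\lambda_2$, then
$$\psi(\lambda)\ge w\psi(\lambda_1)+(1-w)\psi(\lambda_2)-C\varepsilon^2.\tag{20}$$

Let $g_i$ be the average of $g$ over its first $i$ coordinates, so that $g_0=g$ and $g_d=0$. Define a vector field $u$ by
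$$u_i(x)=t^{-1}\int_0^{x_i}(g_{i-1}-g_i),$$
integrating in the $i$-th coordinate. Then $\operatorname{div}u=g/t$, $\operatorname{Lip}(u)\lesssim\varepsilon$ and $|u|\lesssim\varepsilon R$. Moreover, $u_i$ vanishes where $x_i\in\{0,R\}$. For $|s|\le6$ and $\varepsilon_0$ small, $\Phi_s=\mathrm{id}+su$ is therefore a bi-Lipschitz bijection of $Q$.

The image of $Y=Y_{h_\lambda}$ under $\Phi_s$ is a Poisson process. Its intensity at $y=\Phi_s(x)$ is, almost everywhere,
$$\frac{h_\lambda(x)}{\det(\mathrm{Id}+sDu(x))}=t+(\lambda-s)g(x)+O(\varepsilon^2)=h_{\lambda-s}(y)+O(\varepsilon^2).$$
Adding a point costs at most twice its distance to the nearest existing point, so $\mathbb ED_xT\lesssim1$ for all intensities considered. By (3), the error $O(\varepsilon^2)$ changes the mean length by $O(\varepsilon^2R^d)$.

Take $s_j=\lambda-\lambda_j$, so that $ws_1+(1-w)s_2=0$. For each edge $[x,y]$ of the shortest path through $Y$, the length $|\Phi_sx-\Phi_sy|$ is affine in $s$ up to $O(\varepsilon^2|x-y|)$. The linear terms cancel, and
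$$wT(\Phi_{s_1}Y)+(1-w)T(\Phi_{s_2}Y)\le(1+C\varepsilon^2)\,T(Y).$$
Since $g$ has mean zero, $\int_Qh_\lambda^\theta=(t^\theta+O(\varepsilon^2))R^d$ for all $|\lambda|\le3$. Taking expectations proves (20).

By (18), $|\psi(0)|\lesssim1/R$. By (20),
$$\psi(\pm1)\ge\tfrac23\psi(0)+\tfrac13\psi(\pm3)-C\varepsilon^2,\qquad\psi(1)\le2\psi(0)-\psi(-1)+C\varepsilon^2.$$
Hence $|\psi(1)|\le C(R^{-1}+\varepsilon^2)+\frac13\max|\psi(\pm3)|$. The restrictions of $h_{\pm3}$ to the $2^d$ dyadic children of $Q$ are admissible for $e(R/2,3\varepsilon/2)$. By (7), $|\psi(\pm3)|\le e(R/2,3\varepsilon/2)+C/R$. This proves (19).

Iterate (19) until the first $j$ with $2^j=R$ or $(3/2)^j\varepsilon>\varepsilon_0$. In either case $3^{-j}\lesssim R^{-1}+\varepsilon^2$, so
$$e(R,\varepsilon)\lesssim3^{-j}+\sum_{i<j}\big((2/3)^iR^{-1}+(3/4)^i\varepsilon^2\big)\lesssim R^{-1}+\varepsilon^2.$$

Let $\ell$ be the largest power of two with $\ell\le L^{2/3}$. On a dyadic cube $Q$ of side $R\le\ell$, the intensity $\rho$ is admissible with $\varepsilon\lesssim R/L\le R^{-1/2}$. With (7), this gives $|\tau(Q)|\lesssim R^{d-1}$.

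Let $E_R$ denote averaging over dyadic cubes of side $R$. Then $|E_R\tau^\flat|\lesssim1/R$ for $R\le\ell$, and $\|E_R\varphi-E_{2R}\varphi\|_1\lesssim R\|\nabla\varphi\|_1$. Therefore
$$\Big|\int\tau^\flat\varphi\Big|=\Big|\sum_{R<\ell}\int(E_R\tau^\flat)(E_R\varphi-E_{2R}\varphi)+\int(E_\ell\tau^\flat)\varphi\Big|\lesssim\log L\,\|\nabla\varphi\|_1+\ell^{-1}\|\varphi\|_1.$$
Thus $[\tau]\lesssim L^{1/3}$. ∎

## IV. Algorithm

The sampler of [1] chooses a drawing density, draws $N$ points and calls a TSP solver. The estimates above bear on the first and last of these steps.

### a) Choosing the drawing density

If $\pi$ may depend on $N$, the sharp rate requires no regularity of the target.

**Theorem IV.1.** *Let $\nu$ be any density with $a\le\nu\le b$, and let $0<\varepsilon\le1/2$. For all large $N$, there is a density $\pi_N$ such that the shortest path through $N$ draws from $\pi_N$ satisfies, for each $1\le p<\infty$,*
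$$W_p(\tilde\Pi_N,\nu)\asymp r_N\quad\text{w.h.p.},$$
*with constants that also depend on $\varepsilon$. The density $\pi_N$ is constant on the cubes $Q$ of a grid of mesh $O(N^{-1/d}/\varepsilon)$. Its values are proportional to $(\nu(Q)/h_Q)^{d/(d-1)}$, where $|h_Q-1|\le\varepsilon$.*

By Proposition III.2(ii), no drawing densities lying between two fixed positive constants achieve a better order.

*Proof.* Rescale to $\Lambda$ and cut it into dyadic cubes $Q$ of side $\ell$. For a vector $h$ with entries $h_Q\in[1-\varepsilon,1+\varepsilon]$, let $\pi_h$ be the density with values proportional to $(\nu(Q)/h_Q)^{1/\theta}$. It lies between positive constants depending only on $d,a,b$. Let $\rho_Q$ be the corresponding intensity on $Q$, and define $H_Q(h)$ by
$$\bar\mu(Q)=\beta\rho_Q^\theta\,\ell^d\,H_Q(h).$$
By (7) and (18), $|H_Q(h)-1|\le C/\ell$. Choose the least $\ell$ with $C/\ell\le\varepsilon$.

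The map $H$ is continuous, by dominated convergence in the series defining a Poisson expectation. Brouwer's theorem gives $h$ with $H(h)=h$. For $\pi_N=\pi_h$, the masses $\bar\mu(Q)$ are proportional to $\nu(Q)$, so $W_p(\bar\Pi_N,\nu)\le\sqrt d\,\ell/L$. Proposition III.2 concludes the proof. ∎

### b) Solving the TSP approximately

In practice the path is only close to optimal. The next estimate allows for this, and also for a change of the sample.

**Proposition IV.2.** *Let $Y_N$ be an i.i.d. sample of size $N$ from any density on $\Omega$, coupled in any way with $X_N$; the case $Y_N=X_N$ is allowed. Put $\eta=\#(X_N\triangle Y_N)/N$. Consider a Hamiltonian path through $Y_N$ that no 2-opt move shortens, with length at most $(1+\varepsilon)T(Y_N)$ for some $\varepsilon\le1$. W.h.p., its distribution $\Pi'$ satisfies*
$$W_1(\Pi',\tilde\Pi_N)\le\frac{N^\theta}{T(X_N)}\Big(C_d(\varepsilon+\eta^\theta)+CN^{-1/d}\log N\Big),$$
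*where $C_d$ depends only on $d$.*

*Proof.* In this proof, let $X,Y$ be the samples rescaled to $\Lambda$, and let $\mu,\mu'$ be the length measures of the two paths. The first inequality in (6) used only stability under 2-opt moves, so it holds for $\mu'$. For sets in a cube of side $R$, adding or deleting $k$ points changes $T$ by at most $C_dRk^\theta$ [4]. Hence, if a dyadic cube $Q$ of side $R$ contains $k_Q$ points of $X\triangle Y$,
$$\mu'(Q)\ge\mu(Q)-C_d\big(Rk_Q^\theta+P_X(Q)+P_Y(Q)\big).$$

Sum over the cubes of side $R$. Concavity gives $\sum Rk_Q^\theta\le L(\eta N)^\theta$. Chernoff's bound gives $\sum P_X(Q)\lesssim L^d/R$ w.h.p., and $\sum P_Y(Q)\le\sum P_X(Q)+C_d\eta N$. Since also $|\mu'|\le|\mu|+C_d(\varepsilon+\eta^\theta)L^d$, we obtain
$$\sum_Q|\mu(Q)-\mu'(Q)|\le C_d(\varepsilon+\eta^\theta)L^d+CL^d/R.$$

Let $\varphi$ be $1$-Lipschitz with $\int\varphi\,d\mu'=0$. Telescoping over the dyadic scales, where scale $R$ carries weight $O(R)$, gives
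$$\Big|\int\varphi\,d\mu\Big|\le C_d(\varepsilon+\eta^\theta)L^{d+1}+CL^d\log L.$$
Divide by $L|\mu|=L^2T(X_N)$ and apply Kantorovich duality. ∎

This recovers the theorem of [1] for an arbitrary density $f$, and extends it to such solvers whenever $\varepsilon\to0$. Choose a positive Lipschitz density $\pi$ close to $f$ in $L^1$, and couple the two sequences maximally, term by term. By Theorem III.1(b), Proposition IV.2 and the almost sure limit $T(X_N)/N^\theta\to\beta\int\pi^\theta$ of [3], almost surely
$$\limsup_{N\to\infty}W_1(\Pi',\tilde f)\le\frac{C_d\|f-\pi\|_1^\theta}{\beta\int\pi^\theta}+W_1(\tilde\pi,\tilde f),$$
where $\tilde f=f^\theta/\int f^\theta$. The right side tends to $0$ as $\pi\to f$.

## V. Conclusion

For drawing densities bounded above and below, the random part of the error of the TSP sampler has order $\sqrt{\log N/N}$ in the plane and $N^{-1/d}$ in higher dimensions. This is the order of the whole error for piecewise constant densities. It is also the order for every target bounded above and below, once the drawing density is corrected.

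Two questions remain open here. For an uncorrected Lipschitz density, we place the error between $r_N$ and $N^{-2/(3d)}$, and closing this gap depends only on the deterministic bias. The correction of Theorem IV.1 comes from a fixed point theorem, and we have no efficient way to compute it.
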